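\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\title{Exact Dimension-Free Approximation and Estimation Exponents\\for Infinitely Wide Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide network $\int\sigma(a\cdot x-b)\,\dd\mu(a,b)$ can be replaced by $p$ neurons with error $O(p^{-1/2})$ in every input dimension. We determine how far this exponent can be raised when $|x|\le1$ and $|a|\le R$. For every non-affine Lipschitz activation, the answer depends only on $\tau/R$, where $\tau$ is the half-width of the strip in which $\sigma$ is analytic. If either the data distribution or the prior on the parameters is rotation invariant, the optimal exponent is the solution $\alpha\in[1/2,1]$ of
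\[
\sup_{0<u<1}\frac{1-u^2-(1-u^{1/\alpha})^{2\alpha}}{2u}=\min\Big\{1,\frac\tau R\Big\}.
\]
Without symmetry, we give an exact variational formula and close explicit bounds. For bounded analytic activations, the optimal exponent of the squared estimation error is $2\alpha/(2\alpha+1)$. The lower bounds apply to all methods, even if the constants may grow polynomially with the dimension.
\end{abstract}

\section{Introduction}

We study how many neurons are needed to replace an infinitely wide network when the input dimension $m$ is not fixed. The classical bound of \citet{Barron1993} gives error $O(p^{-1/2})$ with $p$ neurons, whatever $m$ is. \citet{Sonoda2019} proposed kernel quadrature as a way to improve this rate while keeping it independent of the dimension. That work states approximation errors $O(1/p)$ and $e^{-\Omega(p)}$, and deduces a squared estimation error $\widetilde O(m/n)$ from $n$ samples.

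We ask what the best such rate is, over all methods. Neither $1/2$ nor $1$ is the right exponent in general. For $\tanh$ networks with inner weights of norm at most $R$, the optimal exponent equals $1$ up to the critical radius $R=\pi/2$. Beyond it, the exponent decreases continuously and takes every value in $(1/2,1)$. At $R=\pi$ and for rotation invariant data, it is approximately $0.845$.

The reason is a competition between two exponentials. An activation that is analytic in a strip of half-width $\tau$ is a superposition of plane waves $e^{i\xi a\cdot x}$ with amplitudes about $e^{-\tau|\xi|}$. On the other hand, the Schatten $1/\alpha$-norm of a plane wave, viewed as an operator from parameters to data, grows exponentially in $R|\xi|$ in the worst dimension. We show that the rate $p^{-\alpha}$ holds when the decay wins and fails when the growth wins.

\paragraph{Contributions.}
We obtain (1) an explicit formula for the optimal approximation exponent under rotation invariance of either the data or the prior (Theorem~\ref{thm:iso}); (2) an exact variational formula for arbitrary data and targets, which determines the critical radius and the leading behavior just beyond it (Theorem~\ref{thm:all} and Corollary~\ref{cor:crit}); and (3) the optimal estimation exponents in both settings (Theorem~\ref{thm:est}).

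\paragraph{Related Works.}
The improvements of Barron's rate by \citet{Makovoz1996}, \citet{Mhaskar2020} and \citet{Siegel2024} have exponents or constants that depend on the dimension. So do the sharp results of \citet{Li2026} for analytic activations on a fixed sphere. The closest upper bound is due to \citet{Karnin2019}. They obtain uniform error $O(\sqrt m/p)$ for analytic functions of inner products, provided that $R$ is below the radius of convergence of the Taylor series. For larger $R$, \citet{Shalev2011} approximate sigmoids by power series with controlled coefficients. These works do not identify the optimal exponent.

Several of our tools are known. The use of spherical harmonics for infinitely wide networks follows \citet{Bach2017}, and sign counting for ridge functions follows \citet{Maiorov1999}. Lemma~\ref{lem:sparse} is a variant of the positive quadrature bound of \citet[Theorem~1.4]{Neumayer2026}, and its proof is in the spirit of the rounding method of \citet{Bansal2019}. The computation in Lemma~\ref{lem:growth} adapts entanglement rate estimates from quantum information theory; see \citet{Childs2003} for the von Neumann entropy and \citet{Kim2025} for R\'enyi entropies.

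\paragraph{Notation.}
$|\cdot|$ is the Euclidean norm. $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values of $A$, and $\|A\|_q:=(\sum_js_j(A)^q)^{1/q}$. We always write $q:=1/\alpha$. The letter $C$ denotes positive constants that may change from line to line. They may depend on $\sigma$, $R$, $\alpha$ and fixed auxiliary choices, but not on $m$, $p$, $n$ or the bias $b$.

\section{Setup}

\paragraph{Learning model.}
Fix $R>0$ and a Lipschitz function $\sigma:\RR\to\RR$ that is not affine. Put
\[
\V:=\{(a,b)\in\RR^m\times\RR\mid |a|\le R\},\qquad \varphi_{a,b}(x):=\sigma(a\cdot x-b),\qquad S[\mu]:=\int_\V\varphi_v\,\dd\mu(v).
\]
An \emph{instance} is a pair $(\PP,\mu)$, where $\PP$ is a probability distribution on the closed unit ball of $\RR^m$, and $\mu$ is a compactly supported signed measure on $\V$ with $\|\mu\|_{TV}\le1$.

We call the instance \emph{isotropic} if $\dd\mu=g\,\dd\pi$ for a probability measure $\pi$ on $\V$ with $\|g\|_{L^2(\pi)}\le1$, and at least one of $\PP$ and $\pi$ is rotation invariant. Rotations act on $\V$ through $a$. This covers two standard situations:
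\begin{enumerate}
\item[(1)] rotation invariant data with an arbitrary $\mu$, by taking $\pi$ proportional to $|\mu|$;
\item[(2)] arbitrary data with a random feature target whose prior $\pi$ is rotation invariant.
\end{enumerate}

\paragraph{Approximation problem.}
Define
\[
E_\all(p,m):=\sup_{(\PP,\mu)}\ \inf_\nu\ \|S[\mu]-S[\nu]\|_{L^2(\PP)},
\]
where $\nu$ runs over signed measures on $\V$ with at most $p$ atoms and $\|\nu\|_{TV}\le1$. Define $E_\iso(p,m)$ by restricting the supremum to isotropic instances. The norm here is the maximum mean discrepancy between $\mu$ and $\nu$ for the unitary kernel $U(v,v')=\langle\varphi_v,\varphi_{v'}\rangle_{L^2(\PP)}$ of \citet{Sonoda2019}.

\paragraph{Width of analyticity.}
Let $\tau\in[0,\infty]$ be the supremum of all $h>0$ such that $\sigma$ extends holomorphically to $\{|\im z|<h\}$ with bounded derivative, with $\tau:=0$ if there is no such $h$. Thus $\tau=0$ for ReLU, $\tau=\pi/2$ for $\tanh$, $\tau=\pi$ for the logistic function and softplus, and $\tau=\infty$ for the derivative of a Gaussian. We put
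\[
y:=\min\{1,\tau/R\}.
\]

\section{Optimal Approximation Exponents}

\subsection{Isotropic Instances}
For $1/2\le\alpha\le1$, let
\begin{equation}\label{eq:gamma}
\gamma(\alpha):=\sup_{0<u<1}G_\alpha(u),\qquad G_\alpha(u):=\frac{1-u^2-(1-u^{1/\alpha})^{2\alpha}}{2u}.
\end{equation}

\begin{thm}[Exponent for isotropic instances]\label{thm:iso}
The function $\gamma$ is an increasing homeomorphism from $[1/2,1]$ onto $[0,1]$. Let $\alpha_\iso:=\gamma^{-1}(y)$.

(i) If $\alpha<\alpha_\iso$, there is $C$ such that $E_\iso(p,m)\le Cp^{-\alpha}$ for all $p$ and $m$.

(ii) If $\alpha>\alpha_\iso$, there is no $C$ such that $E_\iso(p,m)\le Cm^Cp^{-\alpha}$ for all $p$ and $m$. This remains true if $\PP$ is required to be uniform on the sphere and the approximant may be any sum $\sum_{j=1}^pf_j(\theta_j\cdot x)$ of continuous ridge functions.
\end{thm}

The proof is in Appendix~\ref{sec:iso}. By (ii), neither larger weights nor other activations help the approximant. When $\tau<R$, the hard instances have dimension only of order $\log p$. When $\tau\ge R$, they can be taken with $b=0$.

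Let us compare this with \citet[Theorem~3.2]{Sonoda2019}. For bounded $\sigma$, the complexity measure used there satisfies $\|U[\mu]\|_U=\|S[\mu]\|_{L^2(\PP)}\le\|\sigma\|_\infty$ on all our instances. Hence, if $p$ counts neurons, the exponential bound fails for every bounded activation considered here, and the $O(1/p)$ error bound fails whenever $R>\tau$. The source of the difference is the linear subproblem of that algorithm. It ranges over a whole ball of mean elements, so its solution need not be a single neuron. For the convex hull of single features, the interior point condition behind the fast rates fails in infinite dimensions \citep{Bach2012}. Theorem~\ref{thm:iso} shows that no other choice of nodes restores these rates.

\subsection{General Instances}
A \emph{configuration} consists of two finite lists $(x_i)$ and $(a_j)$ in the unit ball of some Euclidean space, with probability weights $(P_i)$ and $(\rho_j)$. Its plane wave matrix is
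\[
A(\xi):=\big(\sqrt{P_i}\,e^{i\xi\,a_j\cdot x_i}\sqrt{\rho_j}\big)_{i,j}.
\]
Define
\[
c(\alpha):=\sup_{\text{configurations}}\ \sup_{\xi>0}\frac{\log\|A(\xi)\|_{q}}{\xi},\qquad
\kappa(\alpha):=\sup_{0<u<1}\frac{u^{q-1}-u}{1+u^q}.
\]
Neither function depends on $\sigma$ or $R$.

\begin{thm}[Exponent for general instances]\label{thm:all}
The function $c$ is a convex increasing homeomorphism from $[1/2,1]$ onto $[0,1]$, and $\gamma\le c\le\kappa$. Let $\alpha_\all:=c^{-1}(y)$.

(i) If $\alpha<\alpha_\all$, there is $C$ such that $E_\all(p,m)\le Cp^{-\alpha}$ for all $p$ and $m$.

(ii) If $\alpha>\alpha_\all$, there is no $C$ such that $E_\all(p,m)\le Cm^Cp^{-\alpha}$ for all $p$ and $m$.
\end{thm}

The bounds $\gamma$ and $\kappa$ agree to leading order near $\alpha=1$, which gives the following.

\begin{cor}[Critical radius]\label{cor:crit}
Let $\bullet\in\{\iso,\all\}$. Then $\alpha_\bullet=1$ if and only if $R\le\tau$. As $\delta:=1-\tau/R$ decreases to $0$,
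\[
\alpha_\bullet=1-(1+o(1))\frac{\delta}{\log(1/\delta)}.
\]
\end{cor}

Both statements are proved in Appendix~\ref{sec:all}.

\section{Optimal Estimation Exponents}
We observe $n$ independent pairs $(x_i,S[\mu](x_i)+\varepsilon_i)$, where $x_i\sim\PP$ and $\varepsilon_i\sim N(0,1)$ are independent. For $\bullet\in\{\iso,\all\}$, let
\[
\mathcal R_\bullet(n,m):=\inf_{\widehat f}\ \sup_{(\PP,\mu)}\EE\|\widehat f-S[\mu]\|_{L^2(\PP)}^2
\]
be the minimax risk over the corresponding instances.

\begin{thm}[Estimation exponent]\label{thm:est}
Assume in addition that $\sigma$ is bounded and $\tau>0$. Let $\beta_\bullet:=2\alpha_\bullet/(2\alpha_\bullet+1)$. If $\beta<\beta_\bullet$, then $\mathcal R_\bullet(n,m)\le Cmn^{-\beta}$ for all $n$ and $m$. If $\beta>\beta_\bullet$, there is no $C$ such that $\mathcal R_\bullet(n,m)\le Cm^Cn^{-\beta}$ for all $n$ and $m$.
\end{thm}

The proof is in Appendix~\ref{sec:est}. Since $\beta_\bullet\le2/3$, a rate $\widetilde O(1/n)$ with constants polynomial in the dimension is impossible. For the Gaussian derivative activation used in the experiments of \citet{Sonoda2019}, the optimal exponents are exactly $\alpha_\bullet=1$ and $\beta_\bullet=2/3$.

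\section{Numerical Values}
The table evaluates the formulas for $\sigma=\tanh$. Its last row solves $\kappa(\alpha)=y$ and is rounded down. The exponent $\alpha_\all$ lies between the two rows. No proof uses these values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$R$ & $\le\pi/2$ & $2\pi/3$ & $\pi$ & $2\pi$ & $4\pi$\\
\midrule
$\alpha_\iso$ & $1$ & $0.944$ & $0.845$ & $0.698$ & $0.605$\\
lower bound on $\alpha_\all$ & $1$ & $0.939$ & $5/6$ & $0.682$ & $0.593$\\
\bottomrule
\end{tabular}
\end{center}
The entry $5/6$ is exact. For $q=6/5$, the ratio defining $\kappa$ equals $w/(1+w^2)$ with $w=u^{-1/5}-u^{1/5}$, so $\kappa(5/6)=1/2$.

\section{Conclusion}
The best dimension-free exponents for approximating and estimating an infinitely wide network are functions of the single ratio $\tau/R$. They are explicit for isotropic instances and given by a variational formula in general. We have not determined whether $c=\gamma$, that is, whether the sphere is always the worst data distribution. We also leave open the factors $p^{o(1)}$ at the optimal exponent, and whether an incremental kernel quadrature attains it.

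\begin{thebibliography}{99}\small
\bibitem[Atkinson and Han(2012)]{Atkinson2012} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem[Bach(2017)]{Bach2017} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem[Bach et~al.(2012)]{Bach2012} F.~Bach, S.~Lacoste-Julien, and G.~Obozinski. On the equivalence between herding and conditional gradient algorithms. \emph{ICML}, 2012.
\bibitem[Bansal(2019)]{Bansal2019} N.~Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019.
\bibitem[Barron(1993)]{Barron1993} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Childs et~al.(2003)]{Childs2003} A.~M. Childs, D.~W. Leung, F.~Verstraete, and G.~Vidal. Asymptotic entanglement capacity of the Ising and anisotropic Heisenberg interactions. \emph{Quantum Inf. Comput.}, 3, 2003.
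\bibitem[Karnin and Liberty(2019)]{Karnin2019} Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning. \emph{COLT}, 2019.
\bibitem[Kim et~al.(2025)]{Kim2025} D.~Kim et al. Spectral small-incremental-entangling: Breaking quasi-polynomial complexity barriers in long-range interacting systems. arXiv:2509.12014, 2025.
\bibitem[Li et~al.(2026)]{Li2026} J.~Li, T.~Mao, and J.~Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276, 2026.
\bibitem[Maiorov(1999)]{Maiorov1999} V.~E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99, 1999.
\bibitem[Makovoz(1996)]{Makovoz1996} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85, 1996.
\bibitem[Mhaskar(2020)]{Mhaskar2020} H.~N. Mhaskar. Dimension independent bounds for general shallow networks. \emph{Neural Networks}, 123, 2020.
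\bibitem[Neumayer et~al.(2026)]{Neumayer2026} S.~Neumayer, M.~Sch\"afer, and T.~Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
\bibitem[Schmidt-Hieber(2020)]{Schmidt2020} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Shalev-Shwartz et~al.(2011)]{Shalev2011} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Siegel and Xu(2024)]{Siegel2024} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.
\bibitem[Sonoda(2019)]{Sonoda2019} S.~Sonoda. Fast approximation and estimation bounds of kernel quadrature for infinitely wide models. arXiv:1902.00648, 2019 (version of June 2020).
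\bibitem[Tsybakov(2009)]{Tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Warren(1968)]{Warren1968} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Watson(1944)]{Watson1944} G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.
\end{thebibliography}

\appendix

\section{Fundamental Tools}

\begin{lem}[Sparsification]\label{lem:sparse}
Let $(\PP,\mu)$ be an instance, let $N\ge1$, and let $W\subset L^2(\PP)$ be a subspace of dimension at most $N$. Put $\epsilon:=\int\dist(\varphi_v,W)\,\dd|\mu|(v)$. Then
\[
\inf_\nu\|S[\mu]-S[\nu]\|_{L^2(\PP)}\le\epsilon\sqrt{2/N},
\]
where $\nu$ has at most $7N$ atoms, all in the support of $\mu$, and $\|\nu\|_{TV}\le1$.
\end{lem}

\begin{proof}
Assume $\mu\ne0$ and fix $\eta>0$. Draw $M$ independent points from $|\mu|/\|\mu\|_{TV}$. Let $\phi_i$ be the corresponding neurons multiplied by the sign of $\mu$, and let $\psi_i$ be the component of $\phi_i$ orthogonal to $W$. Put
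\[
w_i^0:=\|\mu\|_{TV}/M,\qquad d_i:=\|\psi_i\|+\eta,\qquad \epsilon':=\sum_iw_i^0d_i.
\]
Almost surely, $\sum_iw_i^0\phi_i\to S[\mu]$ and $\epsilon'\to\epsilon+\eta\|\mu\|_{TV}$ as $M\to\infty$. The $d_i$ are bounded, so $w_i^0d_i\le\epsilon'/N$ for all $i$ when $M$ is large.

Consider the polytope of all $w\in\RR^M$ with $0\le w_id_i\le\epsilon'/N$ for which $\sum_iw_i$, $\sum_iw_id_i$ and $\sum_iw_i(\phi_i-\psi_i)$ take the same values as at $w^0$. These are at most $N+2$ linear equations. Let $w$ minimize
\[
\Phi(w):=\Big\|\sum_i(w_i-w_i^0)\psi_i\Big\|^2-2\sum_i(w_id_i)^2
\]
on this polytope. Since $\Phi(w)\le\Phi(w^0)\le0$,
\[
\Big\|\sum_i(w_i-w_i^0)\phi_i\Big\|^2\le2\sum_i(w_id_i)^2\le2\epsilon'^2/N.
\]

At most $N$ coordinates of $w$ are at their upper bounds. Suppose that $F$ coordinates lie strictly between their bounds. In the corresponding variables $w_id_i$, the Hessian of $\Phi$ is $2(G-2I)$, where $G$ is the Gram matrix of the vectors $\psi_i/d_i$. By minimality, it is positive semidefinite on a subspace of dimension at least $F-N-2$. Hence $2(F-N-2)\le\tr G\le F$, so $F\le2N+4$. Thus $w$ has at most $3N+4\le7N$ nonzero coordinates. Let $M\to\infty$ and then $\eta\to0$.
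\end{proof}

Taking $W$ to be the constants recovers $E_\all(p,m)\le Cp^{-1/2}$. In the upper bounds we may therefore assume $\alpha>1/2$.

\begin{lem}[Polynomial images miss balls]\label{lem:warren}
There is an absolute constant $C_0$ with the following property. Let $F:\RR^l\to\RR^N$ be a polynomial map of degree at most $D$, where $D\ge1$ and $N\ge C_0l\log(2D)$. For every $r>0$, some vector of norm $r$ has distance at least $r/2$ from the image of $F$.
\end{lem}

\begin{proof}
For $N\ge l$, the coordinates of such a map have at most $(4eDN/l)^l$ strict sign patterns \citep{Warren1968}. The same bound holds if zero counts as negative: choose one point for each pattern and subtract a sufficiently small positive constant from each coordinate of $F$. For large $C_0$, the bound is less than $e^{N/8}$.

A uniform $z\in\{\pm1\}^N$ agrees with a given pattern in more than $3N/4$ places with probability at most $e^{-N/8}$, by Hoeffding's inequality. So some $z$ differs from every pattern in at least $N/4$ places. Take $rz/\sqrt N$.
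\end{proof}

Write $\sigma_b(t):=\sigma(t-b)-\sigma(-b)$.

\begin{lem}[From analyticity to plane waves]\label{lem:waves}
Let $0<h<\tau$. For every $b\in\RR$,
\[
\sigma_b(t)=(t+2ih)^3\int_\RR w_b(\xi)e^{i\xi t}\,\dd\xi\quad(t\in\RR),\qquad |w_b(\xi)|\le Ce^{-h|\xi|}.
\]
Moreover, the Chebyshev truncation $Q_b$ of $\sigma_b$ of degree $L$ on $[-R,R]$ satisfies $|\sigma_b-Q_b|\le Ce^{-L/C}$ there.
\end{lem}

\begin{proof}
On $|\im z|\le h$ we have $|\sigma_b(z)|\le C|z|$. Hence $\sigma_b(z)/(z+2ih)^3$ is holomorphic and bounded by $C(1+|z|)^{-2}$ there. Shifting the contour of its Fourier transform to $\im z=\pm h$ gives the first claim. The second is Bernstein's estimate, applied on an ellipse with foci $\pm R$ inside the strip.
\end{proof}

The next lemma is the converse step in both lower bounds.

\begin{lem}[From plane waves to analyticity]\label{lem:converse}
Let $h>0$. Suppose that for every large integer $j$ there is a compactly supported complex measure $\Lambda_j$ on $\RR$, with symbol $M_j(\xi):=\int e^{i\xi t}\dd\Lambda_j(t)$, such that
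\[
\sup_{b\in\RR}\Big|\int\sigma(t-b)\,\dd\Lambda_j(t)\Big|\le e^{o(j)},\qquad
\inf_{|\xi-j|\le1}|M_j(\xi)|\ge e^{hj-o(j)},\qquad
\sup_{|\xi-j|\le1}\Big|\frac{M_j'(\xi)}{M_j(\xi)}\Big|\le e^{o(j)}.
\]
Then $\tau\ge h$.
\end{lem}

\begin{proof}
Choose a real even $\chi\in C_c^\infty(-1,1)$ whose translates $\chi_j:=\chi(\cdot-j)$, $j\in\mathbb Z$, sum to $1$. Write $g(\mathsf D)$ for the Fourier multiplier with symbol $g$, and put $f_j:=\chi_j(\mathsf D)\sigma$.

The first hypothesis says that $\|M_j(\mathsf D)\sigma\|_\infty\le e^{o(j)}$. With $g_j:=\chi_j/M_j$, we have $f_j=g_j(\mathsf D)M_j(\mathsf D)\sigma$. By Cauchy--Schwarz and Plancherel, the convolution kernel of $g_j(\mathsf D)$ has $L^1$-norm at most $C(\|g_j\|_2+\|g_j'\|_2)\le e^{-hj+o(j)}$. Therefore $\|f_j\|_\infty\le e^{-hj+o(j)}$.

The spectrum of $f_j$ lies in $[-j-1,j+1]$. So $f_j$ is entire, and Bernstein's inequality gives
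\[
|f_j'(z)|\le(j+1)e^{(j+1)|\im z|}\|f_j\|_\infty.
\]
The same bound holds for $f_{-j}$, which equals $\overline{f_j}$ on $\RR$. For the finitely many remaining indices, $f_j'=\chi_j(\mathsf D)\sigma'$ is bounded and band-limited, hence bounded on every strip. Thus $\sum_jf_j'$ converges uniformly to a bounded holomorphic function on $|\im z|<h'$, for every $h'<h$. As a tempered distribution on $\RR$, its sum is $\sigma'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iso}}\label{sec:iso}

For fixed $u$, the number $G_\alpha(u)$ is strictly increasing in $\alpha$, from $G_{1/2}(u)=0$ to $G_1(u)=1-u$. Bernoulli's inequality gives $G_\alpha(u)\le\alpha u^{q-1}$. Hence $G_\alpha(u)$, extended by zero at $u=0$ and $u=1$, is jointly continuous on $[1/2,1)\times[0,1]$. For $1/2<\alpha<1$ the supremum in \eqref{eq:gamma} is thus attained in $(0,1)$. It follows that $\gamma$ is strictly increasing and continuous, with continuity at $\alpha=1$ coming from monotone convergence. Also $\gamma(1/2)=0$ and $\gamma(1)=1$.

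\subsection{Spherical Harmonics}
We use the following standard facts \citep[Chapter~2]{Atkinson2012}. Let $m\ge3$ and $\ell:=m/2-1$. The space $\mathcal H_k$ of spherical harmonics of degree $k$ has dimension
\[
N_k=\frac{2k+2\ell}{k+2\ell}\binom{k+2\ell}{k}.
\]
Let $\omega_m$ be the law of one coordinate of a uniform point of the sphere. Let $P_k$ be its orthogonal polynomials, normalized by $P_k(1)=1$. Then
\[
\int P_k^2\,\dd\omega_m=\frac1{N_k},\qquad tP_k=\frac{k+2\ell}{2k+2\ell}P_{k+1}+\frac{k}{2k+2\ell}P_{k-1}.
\]
Put $\lambda_k[f]:=\int fP_k\,\dd\omega_m$. The Funk--Hecke formula states that $\EE_\theta[f(\theta\cdot x)Y(\theta)]=\lambda_k[f]Y(x)$ for $Y\in\mathcal H_k$, $|x|=1$ and uniform $\theta$. For smooth $f$, the Rodrigues formula gives
\begin{equation}\label{eq:rodrigues}
\lambda_k[f]=\frac{1}{m(m+2)\cdots(m+2k-2)}\int f^{(k)}\,\dd\omega_{m+2k}.
\end{equation}
In particular, by Poisson's integral for the Bessel function,
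\[
\lambda_k[e^{i\xi\,\cdot}]=i^kB_k(\xi),\qquad B_k(\xi):=\Gamma(\ell+1)(2/\xi)^\ell J_{k+\ell}(\xi)\qquad(\xi>0).
\]

\subsection{Plane Waves}
The next lemma is where the function $\gamma$ arises.

\begin{lem}\label{lem:bessel}
Let $1/2<\alpha<1$.

(a) For all $m\ge3$, $k\ge0$ and $\xi>0$, we have $N_k^\alpha|B_k(\xi)|\le12e^{\gamma(\alpha)\xi}$.

(b) As $\xi_0\to\infty$, one can choose $m$ and $k$, both of order $\xi_0$, such that uniformly for $|\xi-\xi_0|\le R$,
\[
N_k^\alpha B_k(\xi)=e^{\gamma(\alpha)\xi_0+o(\xi_0)},\qquad |B_k'(\xi)/B_k(\xi)|\le e^{o(\xi_0)}.
\]
\end{lem}

\begin{proof}
For $0<u<1$, write
\[
s:=u^q,\qquad H(u):=\frac{1-u^2}{2u},\qquad D(u):=\frac{(1-s)^{2\alpha}}{2u},
\]
so that $G_\alpha=H-D\ge0$. Put $\nu:=k+\ell\ge1/2$.

(a) We use Schl\"afli's integral \citep[\S6.2]{Watson1944},
\[
J_\nu(\xi)=\frac1{2\pi i}\int_{-\infty}^{(0+)}z^{-\nu-1}e^{\xi(z-1/z)/2}\,\dd z,
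\]
along the circle $|z|=1/u$ and the two sides of $(-\infty,-1/u]$. The circle contributes at most
\[
\frac{u^\nu}{2\pi}\int_{-\pi}^\pi e^{\xi H\cos\theta}\,\dd\theta\le u^\nu e^{\xi H}\sqrt{\frac{\pi}{8\xi H}},
\]
because $\cos\theta\le1-2\theta^2/\pi^2$. The rays contribute at most $u^\nu e^{-\xi H}/(\pi\nu)$. Together with Stirling's formula and the binomial theorem, this gives
\begin{equation}\label{eq:three}
|J_\nu(\xi)|\le\frac{2u^\nu e^{\xi H}}{\sqrt{\xi H}},\qquad
\Gamma(\ell+1)\le3\sqrt\ell\,\Big(\frac\ell e\Big)^\ell,\qquad
N_k\le\frac{2}{s^k(1-s)^{2\ell}}.
\end{equation}
The last bound implies $N_k^\alpha\le2u^{-k}(2uD)^{-\ell}$. In the product, $k$ cancels:
\begin{equation}\label{eq:product}
N_k^\alpha|B_k(\xi)|\le12\sqrt{\frac{\ell}{\xi H}}\,\Big(\frac{\ell}{e\xi D}\Big)^\ell e^{\xi H}.
\end{equation}
Since $D$ decreases from $\infty$ to $0$, we can choose $u$ with $\xi D(u)=\ell$. The right side is then $12\sqrt{D/H}\,e^{\xi(H-D)}\le12e^{\gamma(\alpha)\xi}$.

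(b) Let $u$ maximize $G_\alpha$. The equation $H'(u)=D'(u)$ reads
\begin{equation}\label{eq:critical}
\frac{1+u^2}{2u}=D(u)\,\frac{1+s}{1-s}.
\end{equation}
Take $\ell:=\lfloor D\xi_0\rfloor$, $m:=2\ell+2$ and $k:=\lfloor2sD\xi_0/(1-s)\rfloor$. Then $k/(k+2\ell)\to s$. By Stirling's formula, the last two bounds in \eqref{eq:three} are equalities up to factors $e^{o(\xi_0)}$.

By \eqref{eq:critical}, we also have $\nu/\xi\to\cosh\eta$, where $e^{-\eta}=u$. Debye's formula \citep[\S8.4]{Watson1944} gives
\[
\nu^{-1}\log J_\nu(\nu/\cosh\eta)\to\tanh\eta-\eta\qquad(\nu\to\infty)
\]
for every $\eta>0$. The convergence is locally uniform, since $J_\nu$ is positive and increasing on $(0,\nu)$ and the limit is continuous. As $\sinh\eta=H(u)$, both $J_\nu(\xi)$ and $J_{\nu+1}(\xi)$ equal $u^\nu e^{\xi_0H+o(\xi_0)}$.

Thus \eqref{eq:product} is an equality up to a factor $e^{o(\xi_0)}$, which is the first claim. The second follows from the identity $B_k'/B_k=k/\xi-J_{\nu+1}/J_\nu$.
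\end{proof}

\subsection{Upper Bound}
Let $1/2<\alpha<\alpha_\iso$, and choose $h$ with $R\gamma(\alpha)<h<\tau$. Assume first that $m\ge3$, and write $[f]:=\sup_kN_k^\alpha|\lambda_k[f]|$.

The formula for $N_k$ shows that $k/(2k+2\ell)\le N_{k-1}/N_k\le1$ for $k\ge1$. Since $\alpha\le1$, the three-term recurrence yields $[tf(t)]\le2[f]$. By Lemmas~\ref{lem:waves} and~\ref{lem:bessel}(a), for $0\le r\le R$,
\begin{equation}\label{eq:coeff}
[\sigma_b(r\,\cdot)]\le C(2R+2h)^3\int_\RR e^{(R\gamma(\alpha)-h)|\xi|}\,\dd\xi\le C.
\end{equation}

Given $N\ge2$, choose $1\le L\le C\log N$ such that $|\sigma_b-Q_b|\le1/N$ on $[-R,R]$. Let $I:=\{k\le L\mid N_k\le N\}$. Let $W$ be spanned by the functions $|x|^{2j}Y(x)$, where $Y$ is a homogeneous harmonic polynomial of degree $k\in I$ and $k+2j\le L$. Then $\dim W\le(L+1)^2N$.

For $v=(a,b)$, write $a\cdot x=rt$ with $r=|a||x|$, and define
\[
\widetilde\varphi_v(x):=\sigma(-b)+\sum_{k\in I}N_k\lambda_k[Q_b(r\,\cdot)]P_k(t).
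\]
The coefficient $\lambda_k[Q_b(r\,\cdot)]$ is a combination of powers $r^{k+2j}$ with $k+2j\le L$, and $|x|^kP_k(t)$ is a harmonic polynomial in $x$. Hence $\widetilde\varphi_v\in W$.

Now let $(x,v)\sim\PP\otimes\pi$. Since one factor is rotation invariant, $t$ has law $\omega_m$ conditionally on $(r,b)$ when $r>0$. By orthogonality and \eqref{eq:coeff}, the conditional root mean square of $\varphi_v(x)-\widetilde\varphi_v(x)$ is at most
\[
\frac2N+\Big(\sum_{k\le L,\ N_k>N}N_k\,\lambda_k[\sigma_b(r\,\cdot)]^2\Big)^{1/2}\le C\sqrt L\,N^{1/2-\alpha}.
\]
When $r=0$, the difference is at most $1/N$. Since $\|g\|_{L^2(\pi)}\le1$, Cauchy--Schwarz gives
\[
\int\dist(\varphi_v,W)\,\dd|\mu|(v)\le C\sqrt L\,N^{1/2-\alpha}.
\]
For $m\le2$, the same two bounds on $W$ hold for the space of all polynomials of degree at most $L$.

Lemma~\ref{lem:sparse} gives $E_\iso(7(L+1)^2N,m)\le CN^{-\alpha}$. Hence $E_\iso(p,m)\le C(\log^2(2p)/p)^\alpha$. Since $\alpha<\alpha_\iso$ was arbitrary, (i) follows.

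\subsection{Lower Bound}\label{sec:isolower}
Suppose that the bound in (ii) holds for some $\alpha>\alpha_\iso$, with $\PP$ uniform on the sphere and arbitrary ridge functions allowed. Fix $m\ge3$, $k\ge1$ and $b\in\RR$, and write $\lambda:=\lambda_k[\sigma(R\,\cdot-b)]$.

Let $\pi$ be the law of $(R\theta,b)$ for uniform $\theta$, and let $g=Y(\theta)$ with $Y\in\mathcal H_k$. Then $S[g\pi]=\lambda Y$. So the isotropic targets contain the ball of radius $|\lambda|$ in $\mathcal H_k$.

Take an orthonormal basis $(Y_i)$ of $\mathcal H_k$. The projection onto $\mathcal H_k$ of $\sum_{j\le p}f_j(\theta_j\cdot x)$, with $|\theta_j|=1$, has coordinates $\sum_j\lambda_k[f_j]Y_i(\theta_j)$. These are polynomials of degree $k+1$ in the $p(m+1)$ variables $(\lambda_k[f_j],\theta_j)$. Put
\[
p:=\Big\lfloor\frac{N_k}{C_0(m+1)\log(2k+2)}\Big\rfloor.
\]
If $p\ge1$, Lemma~\ref{lem:warren} gives $|\lambda|/2\le Cm^Cp^{-\alpha}$. If $p=0$, we use $|\lambda|=|\lambda_k[\sigma_b(R\,\cdot)]|\le C$. In both cases,
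\begin{equation}\label{eq:isodecay}
\sup_{b\in\RR}N_k^\alpha\big|\lambda_k[\sigma(R\,\cdot-b)]\big|\le C(km)^C\qquad(m\ge3,\ k\ge1),
\end{equation}
with $C$ independent of $k$. We show that \eqref{eq:isodecay} is impossible.

\emph{Case $\tau<R$.} Decreasing $\alpha$, we may assume $\alpha_\iso<\alpha<1$. For large $j$, take $m$ and $k$ from Lemma~\ref{lem:bessel}(b) with $\xi_0=Rj$, and define
\[
\int f\,\dd\Lambda_j:=N_k^\alpha\lambda_k[f(R\,\cdot)].
\]
Its symbol is $M_j(\xi)=i^kN_k^\alpha B_k(R\xi)$. By \eqref{eq:isodecay} and Lemma~\ref{lem:bessel}(b), the hypotheses of Lemma~\ref{lem:converse} hold with $h=R\gamma(\alpha)$. Hence $\tau\ge R\gamma(\alpha)>\tau$, a contradiction.

\emph{Case $\tau\ge R$.} Here $\alpha>1$. The function $\sigma$ is real analytic. It is not a polynomial, since it is Lipschitz and not affine. So $\sigma^{(k)}(0)\ne0$ for arbitrarily large $k$. Fix such a $k$ and let $m\to\infty$. Then $N_k\sim m^k/k!$, and \eqref{eq:rodrigues} gives $\lambda_k[\sigma(R\,\cdot)]\sim R^k\sigma^{(k)}(0)m^{-k}$. The left side of \eqref{eq:isodecay} thus grows at least like $m^{k(\alpha-1)}$, a contradiction once $k(\alpha-1)>C$. \qed

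\section{Proofs of Theorem~\ref{thm:all} and Corollary~\ref{cor:crit}}\label{sec:all}

\subsection{Growth of Schatten Norms}
Given a configuration, let $X_r$ and $Y_r$ be the diagonal matrices of the $r$-th coordinates of $(x_i)$ and $(a_j)$. Then $\sum_rX_r^2\le I$ and $\sum_rY_r^2\le I$. Multiplying the entries of a matrix $T$ by $a_j\cdot x_i$ produces $\sum_rX_rTY_r$, and
\begin{equation}\label{eq:schur}
\Big\|\sum_rX_rTY_r\Big\|_q\le\|T\|_q\qquad(1\le q\le2).
\end{equation}
For $q=2$ this holds entrywise. For $q=1$ it suffices to take $T=fg^*$, and $\sum_r|X_rf||Y_rg|\le|f||g|$. The remaining cases follow by interpolation.

\begin{lem}\label{lem:growth}
For $1/2\le\alpha<1$ and $\xi\ge0$, every configuration satisfies $\|A(\xi)\|_q\le e^{\kappa(\alpha)\xi}$.
\end{lem}

\begin{proof}
Add points of weight zero to make $A$ square. We have $A'=i\sum_rX_rAY_r$. Since $q>1$, the function $F(\xi):=\|A(\xi)\|_q^q$ is differentiable. If $A=U\Sigma V^*$ is a singular value decomposition, then $F'=q\operatorname{Re}\tr(V\Sigma^{q-1}U^*A')$. Put
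\[
z_{kl}:=\sum_r(U^*X_rU)_{kl}(V^*Y_rV)_{lk}.
\]
Then $z_{lk}=\overline{z_{kl}}$, and $\sum_l|z_{kl}|\le1$ by Cauchy--Schwarz. Therefore
\[
F'=-\frac q2\sum_{k,l}\big(s_k^{q-1}s_l-s_l^{q-1}s_k\big)\im z_{kl}
\le\frac{q\kappa(\alpha)}2\sum_{k,l}(s_k^q+s_l^q)|z_{kl}|\le q\kappa(\alpha)F.
\]
Since $F(0)=1$, the claim follows.
\end{proof}

By H\"older's inequality, $\log\|A\|_{1/\alpha}$ is convex in $\alpha$. So $c$ is convex and lower semicontinuous. Lemma~\ref{lem:growth} gives $c\le\kappa\le1$ on $[1/2,1)$, and hence $c(1)\le1=\kappa(1)$. In particular, $c$ is continuous.

We have $c(1/2)=0$ because $\|A(\xi)\|_2=1$. The configuration in which $x$ and $a$ are uniform on $\{\pm1\}$ has singular values $|\cos\xi|$ and $|\sin\xi|$. It shows that $c(\alpha)>0$ for $\alpha>1/2$ and, as $\xi\to0$, that $c(1)\ge1$. Thus $c$ is an increasing homeomorphism onto $[0,1]$.

\subsection{Upper Bound}
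Let $1/2<\alpha<\alpha_\all$, and choose $h$ with $Rc(\alpha)<h<\tau$. By the law of large numbers, we may assume that $\mu\ne0$ has finitely many atoms $(a_j,b_j)$. For approximants on these atoms, the error depends on $\PP$ only through the Gram matrix of finitely many neurons. By Carath\'eodory's theorem, we may thus assume $\PP=\sum_iP_i\delta_{x_i}$ with finitely many terms.

Let $\rho:=|\mu|/\|\mu\|_{TV}$ and
\[
T:=\big(\sqrt{P_i}\,\sigma_{b_j}(a_j\cdot x_i)\sqrt{\rho_j}\big)_{i,j}.
\]
Let $A$ be the plane wave matrix of the points $x_i$ and $a_j/R$. By Lemma~\ref{lem:waves}, $T$ is obtained from $\int A(R\xi)\operatorname{diag}(w_{b_j}(\xi))\,\dd\xi$ by multiplying the entries by $(a_j\cdot x_i+2ih)^3$. By \eqref{eq:schur} and the definition of $c$,
\[
\|T\|_q\le C(R+2h)^3\int_\RR e^{(Rc(\alpha)-h)|\xi|}\,\dd\xi\le C.
\]
View $T$ as an operator from $L^2(\rho)$ to $L^2(\PP)$. Let $W$ be spanned by the constants and its first $N$ left singular functions. Since $s_N(T)\le N^{-\alpha}\|T\|_q$,
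\[
\int\dist(\varphi_v,W)^2\,\dd\rho(v)\le\sum_{j>N}s_j(T)^2\le s_N(T)^{2-q}\|T\|_q^q\le CN^{1-2\alpha}.
\]
Lemma~\ref{lem:sparse} gives $E_\all(7(N+1),m)\le CN^{-\alpha}$, which proves (i).

Now apply (i) and Theorem~\ref{thm:iso}(ii) to $\tanh$, with $R>\pi/2$ arbitrary. Since $E_\iso\le E_\all$, we obtain $c^{-1}\le\gamma^{-1}$ on $(0,1)$. Hence $\gamma\le c$.

\subsection{Lower Bound}\label{sec:alllower}
If $\tau=0$ or $\tau\ge R$, then $\alpha_\all=\alpha_\iso$ and Theorem~\ref{thm:iso}(ii) applies. So let $0<\tau<R$. Suppose that $E_\all(p,m)\le Cm^Cp^{-\alpha}$, where we may assume $\alpha_\all<\alpha<1$. Since $c(\alpha)>\tau/R$, we can fix a configuration in some $\RR^{m_0}$, and $\xi_0>0$, such that
\[
\|A(\xi_0)\|_q=e^{c'\xi_0}\quad\text{with } c'>\tau/R.
\]

For a large integer $k$, let $\PP$ and $\rho$ be the laws of
\[
x=k^{-1/2}(x^{(1)},\dots,x^{(k)}),\qquad a=Rk^{-1/2}(a^{(1)},\dots,a^{(k)}),
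\]
whose blocks are independent draws from the configuration. The dimension is $m=km_0$. Let $T_k[f]:L^2(\rho)\to L^2(\PP)$ be the operator with kernel $f(a\cdot x)$. Its rank is at most $e^{Ck}$, and in the natural orthonormal bases
\begin{equation}\label{eq:tensor}
T_k[e^{i\xi\,\cdot}]=A(R\xi/k)^{\otimes k}.
\end{equation}

\emph{Step 1: singular values.} Fix $b$ and put $T:=T_k[\sigma(\cdot-b)]$. Every $Tg$ with $\|g\|_{L^2(\rho)}\le1$ is a target. So the targets contain an $N$-dimensional ball of radius $s_N(T)$.

Apply Lemma~\ref{lem:waves} with $L=k^2$. Every admissible approximant is within $Ce^{-k^2/C}$ of a sum of $p$ ridge polynomials of degree at most $L$. Such sums depend polynomially, with degree at most $L+1$, on $p(m+L+1)$ parameters. For large $k$ and $N\ge k^3$, Lemma~\ref{lem:warren} applies with $p=\lfloor N/k^3\rfloor$ and gives
\[
s_N(T)/2\le E_\all(p,m)+Ce^{-k^2/C}.
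\]
Since $s_N(T)=0$ for $N>e^{Ck}$, the last term can be absorbed. For large $k$ we obtain
\begin{equation}\label{eq:alldecay}
\sup_{b\in\RR}s_N\big(T_k[\sigma(\cdot-b)]\big)\le k^CN^{-\alpha}\qquad(N\ge k^3).
\end{equation}

\emph{Step 2: a test measure.} The operator $T_k[\sigma_b]$ has norm at most $C$, and it differs from $T$ by an operator of rank at most one. By \eqref{eq:alldecay}, all its singular values satisfy $s_N\le k^CN^{-\alpha}$. Summing $1/N$ up to the rank gives
\begin{equation}\label{eq:poly}
\sup_{b\in\RR}\|T_k[\sigma_b]\|_q\le k^C.
\end{equation}

Let $q'$ be the exponent conjugate to $q$. Choose $Z$ with $\|Z\|_{q'}=1$ and $\tr(Z^*A(\xi_0))=e^{c'\xi_0}$. The function $\phi(\xi):=\tr(Z^*A(\xi))$ is smooth, and $|\phi(0)|\le1$. For large $j$, take $k:=\lfloor Rj/\xi_0\rfloor$ and define a finitely supported measure by
\[
\int f\,\dd\Lambda_j:=\tr\big((Z^{\otimes k})^*\,T_k[f-f(0)]\big).
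\]
Since $\|Z^{\otimes k}\|_{q'}=1$, the bound \eqref{eq:poly} gives the first hypothesis of Lemma~\ref{lem:converse}. By \eqref{eq:tensor},
\[
M_j(\xi)=\phi(R\xi/k)^k-\phi(0)^k.
\]
For $|\xi-j|\le1$ we have $R\xi/k=\xi_0+O(1/k)$. Hence $|M_j(\xi)|\ge e^{Rc'j}/C$ and $|M_j'(\xi)|\le Ce^{Rc'j}$ for large $j$. Lemma~\ref{lem:converse} gives $\tau\ge Rc'>\tau$, a contradiction. \qed

\subsection{Critical Radius}
The first assertion of Corollary~\ref{cor:crit} follows from the definitions of $\alpha_\iso$ and $\alpha_\all$. For the second, let $\epsilon:=q-1$, so that $\epsilon\sim1-\alpha$ as $\alpha\to1$. Using $(1-s)^{2\alpha}\le1-2\alpha s+2s^2$, we get
\[
\alpha\epsilon^\epsilon-\tfrac32\epsilon\le G_\alpha(\epsilon)\le\gamma(\alpha)\le c(\alpha)\le\kappa(\alpha)\le\sup_{0<u<1}(u^\epsilon-u)=(1-\epsilon)\epsilon^{\epsilon/(1-\epsilon)}.
\]
Both ends equal $1-(1+o(1))\epsilon\log(1/\epsilon)$. At $\alpha=\alpha_\bullet$ this says that $\delta\sim\epsilon\log(1/\epsilon)$. Hence $\epsilon\sim\delta/\log(1/\delta)$. \qed

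\section{Proof of Theorem~\ref{thm:est}}\label{sec:est}

\subsection{Upper Bound}
Let $1/2<\alpha<\alpha_\bullet$ and $p:=\lceil n^{1/(2\alpha+1)}\rceil$. We cover the admissible networks of width $p$ to accuracy $1/n$ in the supremum norm on the unit ball. By Lemma~\ref{lem:waves}, each profile $\sigma(\cdot-b)$ is described to this accuracy by $O(\log(2n))$ bounded Chebyshev coefficients. Discretizing these coefficients and the inner and outer weights gives a net of uniformly bounded functions, of size $M$ with $\log M\le Cpm\log^2(2n)$.

Under Gaussian noise, least squares over a class $\mathcal G$ of $M$ uniformly bounded functions satisfies, for a bounded target $f$,
\[
\EE\|\widehat f-f\|_{L^2(\PP)}^2\le C\Big(\min_{g\in\mathcal G}\|g-f\|_{L^2(\PP)}^2+\frac{\log(3M)}n\Big)
\]
\citep[Lemma~4]{Schmidt2020}. With part (i) of Theorem~\ref{thm:iso} or~\ref{thm:all}, this gives
\[
\mathcal R_\bullet(n,m)\le C\Big(p^{-2\alpha}+\frac{pm\log^2(2n)}n\Big)\le Cm\log^2(2n)\,n^{-2\alpha/(2\alpha+1)}.
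\]
Taking $\alpha$ close to $\alpha_\bullet$ proves the first claim.

\subsection{Lower Bound}
Suppose that $\mathcal R_\bullet(n,m)\le Cm^Cn^{-\beta}$ with $\beta>\beta_\bullet$. We may assume $\beta<1$ and write $\beta=2\alpha/(2\alpha+1)$ with $\alpha>\alpha_\bullet$.

Suppose that, for one $\PP$, the targets contain an $N$-dimensional ball of radius $r>0$ centered at zero. Then $r\le\|\sigma\|_\infty$. In an orthonormal basis, the ball contains the cube $\{\pm d\}^N$ with $d^2=\min\{r^2/N,1/n\}$. The sample laws of neighboring vertices have Kullback--Leibler divergence $2nd^2\le2$. Assouad's lemma \citep[Theorem~2.12]{Tsybakov2009} therefore gives
\[
\mathcal R_\bullet(n,m)\ge\min\{r^2,N/n\}/C.
\]
With $n=\lceil N/r^2\rceil$ we obtain $r^2\le Cm^C(r^2/N)^\beta$, that is,
\[
r\le Cm^CN^{-\alpha}.
\]

Applied to the balls in Appendix~\ref{sec:isolower}, this gives \eqref{eq:isodecay}. When $\bullet=\all$, it also applies to the balls in Appendix~\ref{sec:alllower} and gives \eqref{eq:alldecay}. The contradictions in those sections used the assumed approximation rate only through these two inequalities, so they apply here as well. \qed

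\end{document}
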